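# Containment Exponents of Tensor Network Varieties via Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garzón Mora and Haase showed that any two full binary trees on the same $n\ge2$ leaves have a containment exponent, and they bounded it using the poset structure of the trees. We give a short proof directly from the definition of a tensor network variety by nested subspaces. It rests on one observation: projecting onto any of these subspaces leaves the tensor unchanged. The poset bound is proved with a misprint corrected, since as printed it fails on six leaves. By Menger's theorem, the exponent our argument produces is the least possible one, which can also be deduced from work of Buczyńska. An example shows that it can be smaller than the covering bound of Garzón Mora and Haase.

## 1. Introduction

A tensor with many factors can often be stored as a system of small nested subspaces, one for each vertex of a binary tree. If the tree is replaced by another, the subspaces may have to grow. A *containment exponent* bounds this growth by a power of the original dimensions.

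Buczyńska, Buczyński and Michałek [BBM15] determined the growth for perfect binary trees against train track trees, settling a conjecture of Hackbusch. Garzón Mora and Haase [GH26] defined containment exponents for arbitrary pairs of full binary trees. Their main result is that an exponent always exists and can be read off from the descendant order [GH26, Proposition 3.2, Theorem 3.3].

Their proof passes through flattening ranks. It imports the description of the varieties by rank conditions [BBM15, Proposition 2.6], which depends on the nesting of minimal subspaces (see [FHN18, §2.2]). It then uses the invariance of rank under transposition, a lemma making minimal coverings disjoint, and the submultiplicativity of rank over disjoint unions. Sharper rank bounds come from cutting edges. Buczyńska [Buc18, Theorem 3.15] proves such a bound by an induction with re-rooting and two cases. Cui et al. [CFS+16, Lemma 3.6] prove it for networks written as contractions of local tensors. To yield a containment, both still need the description by rank conditions.

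Here we stay with the nested subspaces. Projections onto them fix the tensor, and so does any composite of these projections. Composing downwards in the first tree writes the tensor as a short sum of products. Composing upwards in the second tree turns such sums into nested subspaces. None of the four ingredients above is invoked, and there is no need to distinguish a set from its complement or a disjoint covering from an overlapping one. The proof consists of Lemmas 2.3 and 2.4 and the count in Section 3, and it quotes no earlier result.

The statements of the two lemmas are known: they are the cut bound and one direction of the rank description. Products of projections along a tree come from Grasedyck's hierarchical singular value decomposition [Gra10], and the proof of Lemma 2.4 is an exact version of his leaves-to-root truncation. Projections on *disjoint* sets of factors give a standard proof of submultiplicativity, as in [Coh26, Lemma A.2]. Our contribution is to let the projections overlap and expand them into maps of rank one, so that one device proves the whole theorem.

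Sections 4 and 5 are supplements. The first recovers the bounds of [GH26] for plane trees, replacing their three-case induction by a direct description. The second shows that our exponent is optimal and answers [GH26, Question 6.1] in the negative.

## 2. Tensor Formats and Projections

We fix notation, mostly that of [GH26], and then prove the two lemmas.

### 2.1. Trees

Let $\mathcal T$ and $\mathcal T'$ be rooted full binary trees on a common set $\mathcal L$ of $n\ge2$ leaves. The letters $u,v$ denote vertices of $\mathcal T$, and $w$ denotes a vertex of $\mathcal T'$. We put $S^c=\mathcal L\setminus S$.

The *descendant set* ${\downarrow}v$ consists of the leaves weakly below $v$, and ${\uparrow}v$ is its complement. Sets of either form are called *doad sets*. Two descendant sets of the same tree are nested or disjoint.

**Definition 2.1.** Let $C$ be a set of vertices of $\mathcal T$. Call two leaves equivalent if they belong to the same sets ${\downarrow}v$ with $v\in C$. The equivalence classes are the *atoms* of $C$. We say that $C$ *cuts out* $S\subseteq\mathcal L$ if $S$ is a union of atoms, and we write $\kappa(S)$ for the least size of such a $C$.

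Thus $C$ cuts out every set built from the ${\downarrow}v$, $v\in C$, by unions, differences and complements. In particular $\kappa(S^c)=\kappa(S)\le|S|$. This notion is the monochromatic cut of [Buc18].

### 2.2. Tensor Network Varieties

Let $\mathbb V=(V_\ell)_{\ell\in\mathcal L}$ be vector spaces over any field $\Bbbk$. Put $V_S=\bigotimes_{\ell\in S}V_\ell$, with $V_\emptyset=\Bbbk$. A *dimension vector* $f$ assigns a positive integer $f_v$ to each vertex.

**Definition 2.2.** A tensor $t\in V_{\mathcal L}$ belongs to $\operatorname{TNS}(\mathcal T,\mathbb V,f)$ if there are subspaces $U_v\subseteq V_{{\downarrow}v}$ with $\dim U_v\le f_v$ such that $t\in U_{\mathrm{root}}$ and $U_v\subseteq U_{v'}\otimes U_{v''}$ whenever $v$ has children $v',v''$.

We use the same definition when the bounds $f_v$ are real. Following the inclusions from the root down to $v$ gives
$$t\in U_v\otimes V_{{\uparrow}v}.\tag{1}$$

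### 2.3. Projections

An endomorphism of $V_S$ acts on $V_{\mathcal L}$, as the identity on the remaining factors. The observation behind both lemmas is
$$\text{if } t\in U\otimes V_{S^c},\text{ then every projection of } V_S \text{ onto } U \text{ fixes } t.\tag{2}$$
An *$S$-product* is a tensor $a\otimes b$ with $a\in V_S$ and $b\in V_{S^c}$.

**Lemma 2.3.** *If $C$ cuts out $S$, then every $t\in\operatorname{TNS}(\mathcal T,\mathbb V,f)$ is a sum of at most $\prod_{v\in C}f_v$ many $S$-products.*

*Proof.* List $C$ as $v_1,\dots,v_k$, with ancestors before descendants. Let $P_j$ be a projection of $V_{{\downarrow}v_j}$ onto $U_{v_j}$. By (1) and (2),
$$t=P_k\cdots P_1t.$$
Write each $P_j$ as a sum of at most $f_{v_j}$ maps of rank one, and expand. This gives at most $\prod_jf_{v_j}$ terms $Q_k\cdots Q_1t$, where $Q_j$ is an endomorphism of $V_{{\downarrow}v_j}$ of rank one.

We claim that $Q_j\cdots Q_1t$ is a tensor product with one factor for each atom of $\{v_1,\dots,v_j\}$. For $j=0$ there is only one atom. For $j\ge1$, the set ${\downarrow}v_j$ is contained in or disjoint from each earlier ${\downarrow}v_i$, so it lies in a single earlier atom $A$. Hence $Q_j$ acts only on the factor in $V_A$. Having rank one, it turns this factor into $x\otimes y$ with $x\in V_{{\downarrow}v_j}$ and $y\in V_{A\setminus{\downarrow}v_j}$. This proves the claim. As $S$ is a union of atoms of $C$, every term is an $S$-product. ∎

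**Lemma 2.4.** *Suppose that, for every vertex $w$ of $\mathcal T'$, the tensor $t$ is a sum of at most $f'_w$ many ${\downarrow}w$-products. Then $t\in\operatorname{TNS}(\mathcal T',\mathbb V,f')$.*

*Proof.* We construct subspaces $U'_w$ with $t\in U'_w\otimes V_{{\uparrow}w}$, treating children before parents. Let $t=\sum_ia_i\otimes b_i$ be the given sum at $w$. If $w$ has children $w',w''$, apply projections onto $U'_{w'}$ and $U'_{w''}$ to this equation. They fix $t$ by (2), so we may assume that every $a_i$ lies in $U'_{w'}\otimes U'_{w''}$. Whether or not $w$ is a leaf, let $U'_w$ be the span of the $a_i$. These spaces are nested, $\dim U'_w\le f'_w$, and $t\in U'_{\mathrm{root}}$. ∎

Together, the lemmas give the following.

**Proposition 2.5.** *If each ${\downarrow}w$ is cut out by a set $C_w$ with $\prod_{v\in C_w}f_v\le f'_w$, then $\operatorname{TNS}(\mathcal T,\mathbb V,f)\subseteq\operatorname{TNS}(\mathcal T',\mathbb V,f')$.*

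## 3. Existence of Containment Exponents

**Definition 3.1** ([GH26, Definition 3.1]). A number $E>0$ is a *containment exponent* for $\mathcal T$ in $\mathcal T'$ if the following holds. For all dimension vectors $f,f'$ and all $c>E$, there is an $r_0$ such that
$$\operatorname{TNS}(\mathcal T,\mathbb V,rf)\subseteq\operatorname{TNS}(\mathcal T',\mathbb V,r^cf')$$
for every $\mathbb V$ and every integer $r\ge r_0$.

Any number larger than a containment exponent is again one.

**Proposition 3.2.** *The number $K=\max_w\kappa({\downarrow}w)$, with $w$ running over the vertices of $\mathcal T'$, is a containment exponent for $\mathcal T$ in $\mathcal T'$.*

*Proof.* We have $K\ge1$ because $n\ge2$. Let $F=\max_vf_v$, and cut out each ${\downarrow}w$ by a set $C_w$ of at most $K$ vertices. For $c>K$ and $r\ge F^{K/(c-K)}$,
$$\prod_{v\in C_w}rf_v\le(rF)^K\le r^c\le r^cf'_w,$$
so Proposition 2.5 applies. ∎

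A union of $k$ doad sets of $\mathcal T$ is cut out by at most $k$ vertices, and so is its complement. Hence Propositions 3.2 and 2.5 contain the covering criteria [GH26, Lemmas 2.11 and 2.13].

### 3.1. The Poset Bound

For $A\subseteq\mathcal L$, let $\mu(A)$ be the number of vertices $v$ of $\mathcal T$ that are maximal subject to ${\downarrow}v\subseteq A$. For nonempty $S$, let $\bigvee S$ be its lowest common ancestor in $\mathcal T$, and put
$$\nu(S)=1+\mu\big({\downarrow}(\textstyle\bigvee S)\setminus S\big).$$

**Theorem 3.3** ([GH26, Proposition 3.2 and Theorem 3.3], corrected as in Remark 3.4). *For full binary trees $\mathcal T,\mathcal T'$ on the same $n\ge2$ leaves, let*
$$\mathcal E=\max_S\ \min\{\mu(S),\ \mu(S^c),\ \nu(S),\ \nu(S^c)\},$$
*where $S$ runs over the doad sets of $\mathcal T'$ other than $\emptyset$ and $\mathcal L$. Then $K\le\mathcal E\le\lfloor n/2\rfloor$. In particular, $\mathcal E$ and $\lfloor n/2\rfloor$ are containment exponents for $\mathcal T$ in $\mathcal T'$.*

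*Proof.* Any $A\subseteq\mathcal L$ is partitioned by the descendant sets that $\mu(A)$ counts, so $\kappa(A)\le\mu(A)\le|A|$. For $u=\bigvee S$, the identity $S={\downarrow}u\setminus({\downarrow}u\setminus S)$ gives $\kappa(S)\le\nu(S)$. Since $\kappa(S)=\kappa(S^c)$, the minimum in the statement lies between $\kappa(S)$ and $\min\{|S|,|S^c|\}$. The root of $\mathcal T'$ contributes only $\kappa(\mathcal L)=0$ to $K$, so the inequalities follow. Now apply Proposition 3.2. ∎

**Remark 3.4.** In [GH26], $m$ counts the maximal elements of a poset, $\mathcal V$ is the vertex set, and $\mathcal T_{\ge X}$ and $\mathcal T_{\le X}$ are the sets of vertices weakly above and weakly below some element of $X$. In that notation,
$$\mu(S)=m(\mathcal V\setminus\mathcal T_{\ge S^c}),\qquad \nu(S)=1+m(\mathcal T_{\le\bigvee S}\setminus\mathcal T_{\ge S}).$$
The printed formula has $\mathcal T_{\le\bigvee S}\cap\mathcal T_{\ge S^c}$ in place of the last poset, and likewise for $S^c$. It thus asks that ${\downarrow}v$ meet $S^c$, whereas the covering in the accompanying proof needs ${\downarrow}v\subseteq S^c$.

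The printed poset is empty or has greatest element $\bigvee S$. Read literally, the bound would therefore never exceed $2$, and Example 5.2 shows that this is false. The formula above counts the intended coverings, and it gives the value $3$ reported in [GH26, Remark 5.1].

## 4. Exponents for Plane Trees

Now let $\mathcal T$ be a plane tree with leaves $1,\dots,n$ from left to right, and write $[\ell]=\{1,\dots,\ell\}$. Each vertex has a word recording its path from the root, with $0$ for a left step and $1$ for a right step. The *height* $h_\ell$ is the number of $1$s in the word of $\ell$ once its trailing $1$s are deleted. The *dual height* $h^*_\ell$ is defined with $0$ and $1$ exchanged. The *train track tree* $T\mathcal T_n$ is the plane tree whose descendant sets are the singletons and the sets $[\ell]$.

**Theorem 4.1** ([GH26, Theorem 4.4]). *The set $[\ell]$ is a union of $1+h_\ell$ descendant sets of $\mathcal T$.*

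*Proof.* Deleting the trailing $1$s from the word of $\ell$ gives a vertex $u$ whose rightmost leaf is $\ell$. The path from the root to $u$ takes $h_\ell$ right steps. A leaf lies to the left of ${\downarrow}u$ exactly when it lies weakly below the left child passed over at one of these steps. The descendant sets of $u$ and of these $h_\ell$ children therefore have union $[\ell]$. ∎

**Corollary 4.2** ([GH26, Corollary 4.5, Theorem 4.6, Corollary 4.7]). *Let $\mathcal T,\mathcal T'$ be plane trees with leaves identified from left to right. Put $H=1+\max_{\ell<n}\min\{h_\ell,h^*_{\ell+1}\}$, with heights taken in $\mathcal T$. Then $H$ is a containment exponent for $\mathcal T$ in $T\mathcal T_n$, the number $2H$ is one for $\mathcal T$ in $\mathcal T'$, and $2$ is one for $T\mathcal T_n$ in $\mathcal T'$.*

*Proof.* Theorem 4.1 for $[\ell]$ and its mirror image for $[\ell]^c$ give $\kappa([\ell])\le H$, and singletons have $\kappa=1$. Every descendant set of $\mathcal T'$ is an interval $[b]\setminus[a]$, so it is cut out by at most $\kappa([a])+\kappa([b])$ vertices. This sum is at most $2H$, and at most $2$ when $\mathcal T=T\mathcal T_n$. All three claims follow from Proposition 3.2. ∎

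## 5. The Least Exponent

We return to arbitrary full binary trees. The next statement also follows from Buczyńska's formula for generic flattening ranks [Buc18, Theorem 3.16]. We prove it with the path construction of [CFS+16, Theorem 3.8].

This is the only place where we use an outside result, namely the edge form of Menger's theorem (see [CFS+16, Theorem 2.4]). For two disjoint vertex sets in a finite graph, the largest number of edge-disjoint paths between them equals the least number of edges meeting all paths between them.

**Proposition 5.1.** *The number $K$ is the least containment exponent for $\mathcal T$ in $\mathcal T'$.*

*Proof.* Choose $S={\downarrow}w$ with $\kappa(S)=K$. A set ${\downarrow}v$ contains exactly one of two given leaves if and only if the path between them uses the edge from $v$ to its parent. So $K$ is the least number of edges of $\mathcal T$ meeting all paths from $S$ to $S^c$. Menger's theorem gives $K$ edge-disjoint such paths. Their $2K$ ends are distinct, since leaves have degree one.

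Let $r\ge2$ and let every $V_\ell$ be $\Bbbk^r$, with basis $e_1,\dots,e_r$. Place $\sum_ie_i\otimes e_i$ on the two ends of each path and $e_1$ on every other leaf, and let $t$ be the tensor product of these. Each ${\downarrow}v$ separates the ends of at most one path, so $t$ is a sum of at most $r$ many ${\downarrow}v$-products. Lemma 2.4, applied to $\mathcal T$, gives $t\in\operatorname{TNS}(\mathcal T,\mathbb V,r\mathbf 1)$, where $\mathbf 1$ is the all-ones vector.

As a matrix in $V_S\otimes V_{S^c}$, the tensor $t$ contains an identity block of size $r^K$. By (1), it can lie in $\operatorname{TNS}(\mathcal T',\mathbb V,r^c\mathbf 1)$ only if $c\ge K$. So no number below $K$ is a containment exponent. ∎

**Example 5.2.** Let $n=6$. Suppose that $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$ are pairs of sibling leaves in $\mathcal T$, and that $\{1,3,5\}$ is a descendant set of $\mathcal T'$. A set of vertices cutting out $\{1,3,5\}$ must contain a leaf from each pair. Hence $K\ge3$, and no number at most $2$ is a containment exponent.

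Garzón Mora and Haase ask whether covering each ${\downarrow}w$ or ${\uparrow}w$ by as few doad sets of $\mathcal T$ as possible always gives the least exponent [GH26, Question 6.1]. It does not, and the gap is unbounded.

**Example 5.3.** Let $\mathcal T=T\mathcal T_n$ with $n=2p\ge8$. Put
$$I=\{2,\dots,p\},\qquad J=\{p+1,\dots,n-1\},\qquad S=\{1\}\cup J.$$
Let $\mathcal T'$ split $\mathcal L$ into $S$ and $S^c$, then $S$ into $\{1\}$ and $J$, and $S^c$ into $I$ and $\{n\}$. Below $I$ and $J$, let it split intervals into intervals.

Every interval has $\kappa\le2$, and $S=[1]\cup([n-1]\setminus[p])$ has $\kappa(S)=\kappa(S^c)\le3$. So $3$ is a containment exponent. On the other hand, the doad sets of $T\mathcal T_n$ are the initial segments, the singletons, and the complements of these. The only nonempty ones contained in $S$ or in $S^c$ are singletons. The covering bound is therefore $n/2\ge4$.

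## 6. Concluding Remarks

In phylogenetics, $\kappa(S)$ is the parsimony score on $\mathcal T$ of the two-state character defined by $S$. Its connection with flattening ranks is known there as well [CF11, SFB23]. By Proposition 5.1, the distance between trees proposed in [GH26, §6] is the largest parsimony score on $\mathcal T$ of a split of $\mathcal T'$.

### 6.1. A Further Question

Our lower bound uses only constant dimension vectors. This determines the exponent, but it does not decide every individual containment.

**Question 6.1.** Suppose the spaces $V_\ell$ have sufficiently large dimension. For which trees and non-constant vectors $f$ is the condition of Proposition 2.5 also necessary?
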